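# How Sublinear Can a Neural Network Be? A Tight Bound on Sparse Activation

Claude

*Autonomous unpublished manuscript*

## Abstract

Sublinear-time training algorithms store a very wide network and use a search structure to touch only the neurons that fire. We determine how much this can save when the network must predict on fresh inputs. Let the target be a random degree-$\ell$ form with $N$ coefficients, and let the input be an arbitrary distribution plus Gaussian noise. We prove one inequality for all models, of any depth and with any routing rule: the parameters that are active within distance about $\delta$ of a random input hold $\Omega(\delta^{2\ell}N)$ bits.

Consequently, if parameters are retrieved by threshold search from a memory of $M$ bits, then $\Omega(N/\log^\ell(e+M/N))$ bits must be read per input, whatever computation follows. On Gaussian inputs, shifted ReLU networks attain both bounds up to constants. We also convert every ReLU network, of any depth, into a dense one that does as well on all smooth targets and whose size is governed by the same count of nearly active neurons. The main tool is an oblivious sketch supported on a branching Gaussian walk.

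## 1 Introduction

Evaluating a layer of $m$ neurons on $n$ inputs in $\mathbb R^d$ directly costs about $mnd$ operations. If few neurons fire on each input, one can search for them and skip the others. Song, Yang and Zhang [SYZ21] made this rigorous using the shifted ReLU $\phi_b(s)=\max\{s-b,0\}$ and halfspace reporting. Deng, Hu, Song, Weinstein and Zhuo [DHS+22] combined threshold search trees with a Gauss–Newton method, and obtained $\widetilde O(m^{0.76}n^2d+n^3)$ time per iteration. Alman et al. [ALS+22] gave a related result for gradient descent. Mixtures of experts [SMM+17] apply the same principle in practice.

These theorems compare two ways of running the same network. The hope behind them is larger: to get the predictive power of a huge model at the price of a small one. The work [DHS+22] ends by asking whether its method extends to deeper architectures and other activations. We ask what any such extension could achieve. *How few parameters can an accurate model read per input, if it may store many more?*

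Earlier work gives partial answers.

- Sparse models can be far cheaper than dense ones for Lipschitz targets on low-dimensional domains [BDP+22].
- Learnability and sample complexity under sparse activation are studied in [ADKM24, LSJ+26, GNR26].
- The conditional lower bound of [ALS+22] concerns finding the firing neurons, rather than how many must fire.
- The closest result is due to Boix-Adsera [Boi25], building on [BR25]. A hard-gated mixture of experts with at most $e^{cd}$ expert configurations needs $d/2$ active neurons to approximate the identity on Gaussian inputs. That theorem allows any gating rule, but it stops at a number of neurons linear in $d$.

We go past the linear range, with no restriction on the number of configurations. A model consists of *units*, such as neurons, experts or memory cells. Unit $r$ is active on a region $\Omega_r\subseteq\mathbb R^d$. Define

$$K=\sum_r\Pr[x\in\Omega_r],\qquad K_\delta=\sum_r\mathbb E\exp\big(-\operatorname{dist}(x,\Omega_r)^2/\delta^2\big).\tag{1}$$

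Thus $K$ counts the active units. The quantity $K_\delta$ also counts each unit that some perturbation of length about $\delta$ would activate. Here $\delta\le1$, while $\|x\|_2$ is at least of order $\sqrt d$.

**Theorem 1.1 (Main Result, Informal).** *Fix $\ell\ge2$. Let the target be a random $\ell$-linear form with $N=\Theta(d^\ell)$ coefficients, and let the input be any distribution plus standard Gaussian noise. Fix any architecture with $\beta$ bits per unit. With high probability, the following hold for every model of $M$ bits that approximates the target to a small constant accuracy.*

1. ***Any depth, any routing.*** *$\beta K_\delta=\Omega(\delta^{2\ell}N)$.*
2. ***Threshold search.*** *If the regions are halfspaces, then, whatever is computed from the active units,*
$$\beta K=\Omega\Big(\frac{N}{\log^\ell(e+M/N)}\Big).$$
*The same holds for residual networks of any depth whose branches have total Lipschitz constant at most $0.4$. An analogous bound holds for deep networks and top-$k$ routers with noisy Lipschitz gates.*
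3. ***Tightness.*** *On Gaussian inputs, two-layer shifted ReLU networks attain both bounds up to constant factors, for $M/N$ ranging from a constant to $\exp(d^{\Omega(1)})$.*

Reading all coefficients of the target at constant precision costs $O(N)$ bits. So the largest speedup that threshold search can give is exactly of order $\log^\ell(M/N)$. This is a speedup of Four Russians type [ADKF70, Wil07].

The phenomenon is not limited to random targets or finite precision.

**Theorem 1.2 (Dense Simulation, Informal).** *On Gaussian inputs, every ReLU network with $m$ neurons is matched, on all targets close to degree $\ell$ simultaneously, by a network of the same depth with $O\big(K_\delta\,(\delta^{-2}\log(m/\delta))^\ell\big)$ neurons in total.*

**Remark 1.3.** The guarantee of [DHS+22] concerns training loss on $n$ fixed unit vectors, and our results do not contradict it. They limit what the trained network can predict. Take $x\sim\mathcal N(0,I_d/d)$ with $d\ge\log^3m$, their threshold $b=\sqrt{0.48\log m}$, and weights within $O(1)$ of a Gaussian initialization. Then $K=O(m^{0.76})$ with high probability. On smooth targets, this network is therefore matched by a dense one of width $\widetilde O(m^{0.76})$, which needs no search structure.

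**Key Insight: A Tree of Inputs.** We arrange random *inputs* in an infinite tree, with each child a small Gaussian perturbation of its parent. The tree branches fast enough to determine the low-degree part of any function. Its steps shrink fast enough that it meets only $O(K_\delta)$ activation regions. A few trees therefore select one small set of units that carries the model's low-degree information.

**Roadmap.** Section 2 defines the model and the problem, and Section 3 outlines the arguments. Section 4 proves the lower bounds. Section 5 gives the matching construction and the dense simulation. Section 6 concludes. The remaining proofs are in the appendix.

## 2 Preliminaries

### 2.1 Notations

The degree $\ell$ is fixed. Constants $c,C>0$, and those hidden in asymptotic notation, depend only on $\ell$ unless stated otherwise. We write $\gamma=\mathcal N(0,I_d)$ and $s_+=\max\{s,0\}$. The standard normal density and upper tail are $\varphi$ and $\overline\Phi$. Tensors and tuples of tensors carry the Frobenius norm. The norm of $L^2(\mathcal D)$ is $\|\cdot\|_{\mathcal D}$.

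### 2.2 A Hermite tool

Let $h_j=\mathrm{He}_j/\sqrt{j!}$ be the orthonormal Hermite polynomials; see [OD14, Chapter 11]. Let $H_j(z)$ be the symmetric tensor with $\langle H_j(z),w^{\otimes j}\rangle=h_j(\langle w,z\rangle)$ for unit $w$. The map $A\mapsto\langle A,H_j\rangle$ is an isometry from symmetric tensors onto the degree-$j$ Hermite space. The projection onto that space is $\Pi_j$.

For $0<s\le1$, define the *local coefficients*

$$D(F;y,s)=\Big(s^{-j/2}\,\mathbb E_{z\sim\gamma}\big[F(y+\sqrt s z)H_j(z)\big]\Big)_{j=0}^{\ell}.$$

**Fact 2.1.** *Let $F\in L^2(\mathcal N(y,sI))$.*

1. *$\|D(F;y,s)\|^2\le s^{-\ell}\,\mathbb E_zF(y+\sqrt sz)^2$.*
2. *If $F$ is bounded or a polynomial, component $j$ equals $\nabla_y^j\,\mathbb E_zF(y+\sqrt sz)/\sqrt{j!}$.*
3. *$D(F;y,s)=\mathbb E_zD(F;y+\sqrt{s-s'}z,s')$ for $0<s'<s$.*

*Proof.* Part 1 is Bessel's inequality, and Part 2 is differentiation of the Gaussian density. For bounded $F$, Part 3 follows from Part 2 by composing Gaussian convolutions. It extends to $L^2$ by Part 1. ∎

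### 2.3 Model formalization

**Definition 2.2 (Smoothed inputs).** The input distribution $\mathcal D$ is the law of $x_0+\xi$. Here $\xi\sim\gamma$, and $x_0$ is any independent random vector with finite moments of order $2\ell$.

**Definition 2.3 (Architecture).** An architecture is a countable family of models. A model $\Theta$ has a function $f_\Theta\in L^2(\mathcal D)$ and finitely many units, each with a Borel activation region $\Omega_r$. We require one property.

> **Deletion rule.** For every subset $I$ of the units, the family contains a model $\Theta|_I$ with $|I|$ units. It satisfies $f_{\Theta|_I}(x)=f_\Theta(x)$ for almost every $x$ whose active units all lie in $I$.

Let $\operatorname{len}(R)$ be the base-two logarithm of the number of models with at most $R$ units. The architecture has *$\beta$-bit units* if a model is a multiset of $\beta$-bit strings. In that case $\operatorname{len}(R)\le2\beta R$.

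Functions and regions may depend on a random seed whose law is fixed with the architecture. The deletion rule must then hold for each seed. Squared norms and the counts in (1) are averaged over the seed.

The definition covers the following examples.

- **Threshold search.** Each string $\theta$ encodes a halfspace $H(\theta)$ and a payload. The output is $G(x,\{\theta\in\Theta:x\in H(\theta)\})$, for a fixed decoder $G$ of unlimited computational power.
- **ReLU networks of any depth.** Units are hidden neurons. With $p$-bit weights, $\operatorname{len}(R)=O(p(R+1)(R+d))$. In a residual network whose neurons read from and write to a $d$-dimensional stream, units have $O(pd+\log(\text{depth}))$ bits.
- **Top-$k$ mixtures of experts.** A unit is an expert together with its routing weights.
- **Adaptive cell-probe data structures.** A unit is a cell together with its address, and it is active when probed.

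### 2.4 Problem definition

**Definition 2.4 (Target).** Let $d=\ell q$ and $N=q^\ell$. Split $x$ into blocks $x^{(1)},\dots,x^{(\ell)}\in\mathbb R^q$. Let $T\in(\mathbb R^q)^{\otimes\ell}$ have independent standard normal entries, and set

$$g_T(x)=\langle T,x^{(1)}\otimes\cdots\otimes x^{(\ell)}\rangle.$$

A model is *$\epsilon$-accurate* if $\|f_\Theta-g_T\|_{\mathcal D}\le\epsilon\|T\|$.

The architecture and $\mathcal D$ are fixed before $T$ is drawn. The model may depend on $T$ in any way, so every training algorithm is covered.

We have $\|g_T\|_\gamma=\|T\|$. More generally, $\mathbb E_T\|g_T\|_{\mathcal D}^2=\Theta(N)$ whenever $\|x_0\|_2=O(\sqrt d)$. In that case $\epsilon$ is the relative error, up to a constant.

## 3 Technical Overview

**Compression.** As in cell-sampling arguments [PTW10, Lar12], we find a small set of units from which $T$ can be approximately recovered. Those units must hold $\Omega(N)$ bits. Sampling units independently fails when $K\gg d$, because the sample rarely contains all the units that an input needs. We sample nearby inputs instead, since they share most of their units.

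**Local coefficients.** A polynomial can be extrapolated from a small neighborhood, as in random self-reductions [BF90]. The model is only approximately a polynomial, so the extrapolation is noisy. At variance $t$, the local coefficients are an unbiased estimate of the global ones, with variance of order $t^{-\ell}$. Averaging $t^{-\ell}$ neighborhoods removes the noise, in the spirit of Maurey's sampling argument [Bar93].

**Branching.** A Gaussian neighborhood has unbounded support, so it meets every region. Ignoring its tails costs logarithmic factors, and is not valid in $L^2$ when huge weights cancel each other. We instead replace each neighborhood by $2^{\ell+1}$ random neighborhoods of half the variance, and repeat forever. The added variances form a geometric series. A chaining bound [Dud67] shows that, for any fixed region, the whole tree typically gets only $O(\sqrt t)$ closer to it than its root neighborhood. Regions that the tree avoids contribute exactly zero.

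Repeated path splitting is also used for variance reduction in [GH24]. For a single halfspace, our sketch recovers the level-$\ell$ inequality [OD14] up to constants. Unlike that inequality, it applies to sums with arbitrary cancellation and to nonlinear decoders.

**From $K_\delta$ to $K$.** Moving a halfspace of Gaussian measure $e^{-L}$ by $1/\sqrt L$ changes its measure by a constant factor. The same scale appears in the sensitivity bounds of [Kan14, ADKM24]. Taking $\delta=1/\sqrt L$ gives the factor $L^\ell$.

## 4 Lower Bound Analysis

**Theorem 4.1 (Formal version of Theorem 1.1, Part 1).** *Fix $\mathcal D$, an architecture, $\delta\in(0,1]$, $\epsilon\in(0,0.1]$ and $K^*>0$. Let*

$$S=\big\lceil200\,\epsilon^2(400\ell/\delta^2)^\ell\big\rceil,$$

*and suppose $\operatorname{len}(12SK^*)\le N/4$. With probability at least $1-2e^{-N/5}$ over $T$, no $\epsilon$-accurate model has $K_\delta\le K^*$.*

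*In particular, for $\beta$-bit units, with this probability every $\epsilon$-accurate model satisfies*

$$\beta K_\delta\ge\frac{cN}{1+\epsilon^2\delta^{-2\ell}}.\tag{2}$$

**The tree sketch.** Put $\overline D(F)=\mathbb E_{x_0}D(F;x_0,1)$. By Fact 2.1, $\|\overline D(F)\|\le\|F\|_{\mathcal D}$. The next lemma is proved in Appendix B.

**Lemma 4.2 (Tree sketch).** *Let $t=\delta^2/(400\ell)$. There is a random tree whose law depends only on $\mathcal D,\ell,\delta$. It determines a tuple of symmetric tensors $Y(F)$, linear in $F\in L^2(\mathcal D)$, and an event "the tree reaches $\Omega$" for each Borel set $\Omega$. They satisfy the following.*

1. *$\mathbb EY(F)=\overline D(F)$ and $\mathbb E\|Y(F)-\overline D(F)\|^2\le2t^{-\ell}\|F\|_{\mathcal D}^2$.*
2. *If $F$ is a polynomial of degree at most $\ell$, then component $\ell$ of $Y(F)$ is $\nabla^\ell F/\sqrt{\ell!}$.*
3. *The tree reaches $\Omega$ with probability at most $3\,\mathbb E_{x\sim\mathcal D}\exp(-\operatorname{dist}(x,\Omega)^2/\delta^2)$.*
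4. *If $F$ vanishes outside $\Omega$, then $Y(F)=0$ almost surely on the event that $\Omega$ is not reached.*

*Proof of Theorem 4.1.* Draw $S$ independent trees and the seed, all independently of $T$. Let $\overline Y$ be the average of the $S$ sketches. For a model $\Theta$, let $I$ be the set of units whose regions are reached by some tree. Then

$$\mathbb E|I|\le3SK_\delta,\qquad \overline Y(f_\Theta)=\overline Y(f_{\Theta|_I})\quad\text{almost surely}.\tag{3}$$

The first claim is Part 3 of the lemma. For the second, fix the seed and one of the finitely many possible values of $I$. By the deletion rule, $f_\Theta-f_{\Theta|_I}$ is a sum over $r\notin I$ of $L^2$ functions supported in $\Omega_r$. Apply Part 4 to each of them.

For a tuple $A=(A_0,\dots,A_\ell)$ of symmetric tensors, let $\pi A$ be $\sqrt{\ell!}$ times the subtensor of $A_\ell$ whose $i$-th index lies in block $i$. Each of its entries occurs $\ell!$ times in $A_\ell$, so $\|\pi A\|\le\|A\|$. Part 2 gives $\pi\overline Y(g_T)=T$.

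Call $T$ *easy* if it has an $\epsilon$-accurate model $\Theta$ with $K_\delta\le K^*$. Fix such a pair. Part 1, applied to $f_\Theta-g_T$, gives

$$\mathbb E\|\pi\overline Y(f_\Theta)-T\|^2\le\Big(1+\frac{2t^{-\ell}}S\Big)\epsilon^2\|T\|^2\le0.02\|T\|^2.$$

Consider the list

$$\mathcal L=\{\pi\overline Y(f_{\Theta'}):\Theta'\text{ has at most }12SK^*\text{ units}\}.$$

By (3) and Markov's inequality, with probability at least $1/2$ some member of $\mathcal L$ is within $\|T\|/2$ of $T$.

Now let $T$ be random. The list is independent of $T$ and has at most $2^{N/4}$ members. If $\|T-T'\|\le\|T\|/2$, the angle between $T$ and $T'$ is at most $30^\circ$. For fixed $T'$, this has probability at most $e^{-3N/8}$ by Lemma A.2. Hence

$$\tfrac12\Pr[T\text{ is easy}]\le2^{N/4}e^{-3N/8}\le e^{-N/5}.$$

For (2), take $K^*=N/(96\beta S)$. ∎

**Threshold search and residual networks.** Call a region *$\Lambda$-monotone* if it is empty, all of $\mathbb R^d$, or of the form $\{z>0\}$ or $\{z\ge0\}$ with $z$ as follows. The function $z$ is $\Lambda$-Lipschitz, and there is a unit vector $w$ such that $z(x+sw)\ge z(x)+s$ for all $x$ and all $s\ge0$.

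Halfspaces are $1$-monotone. For a deep example, consider a residual stream $u_1=x$, $u_{i+1}=u_i+F_i(u_i)$ with $\sum_i\operatorname{Lip}(F_i)\le0.4$. The map $x\mapsto u_i-x$ has Lipschitz constant at most $e^{0.4}-1<1/2$. For unit $w$, the function $z=2(\langle w,u_i\rangle-b)$ shows that every neuron reading the stream has a $3$-monotone region. This holds at any depth, and the output weights are unrestricted.

**Lemma 4.3.** *If a model has at most $m$ units, all with $\Lambda$-monotone regions, then for every $L\ge1$ and $\delta=1/(\Lambda\sqrt L)$ we have $K_\delta\le CK+me^{-L}$.*

**Corollary 4.4 (Formal version of Theorem 1.1, Part 2).** *Fix $\mathcal D$, an architecture with $\beta$-bit units, a memory size $M$, $\epsilon\in(0,0.1]$ and $\Lambda\ge1$. With probability at least $1-2e^{-N/5}$, every $\epsilon$-accurate model with at most $M/\beta$ units and $\Lambda$-monotone regions satisfies*

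$$\beta K\ge\frac{c(\ell,\Lambda)\,N}{1+\epsilon^2\log^\ell(e+M/N)}.$$

*Proof.* Put $\lambda=e+M/N$ and $L=A\log\lambda$. By (2) and Lemma 4.3,

$$C\beta K+N\lambda^{1-A}\ge\frac{cN}{1+\epsilon^2\Lambda^{2\ell}L^\ell}.$$

For a large constant $A=A(\ell,\Lambda)$, the term $N\lambda^{1-A}$ is at most half of the right side, for all $\lambda\ge e$. ∎

Once $\epsilon\le\log^{-\ell/2}(e+M/N)$, a threshold-search model must therefore read $\Omega(N)$ bits.

**Noisy gates.** Monotonicity is unnecessary if each gate has its own noise, as in noisy top-$k$ routing [SMM+17]. Suppose that

$$\Omega_r=\{x:z_r(x)+\sigma\zeta_r>0\},$$

where $\zeta_r\sim\mathcal N(0,1)$ is independent of the function $z_r$. The variables $\zeta_r$ belong to the seed and are indexed by labels stored with the units.

This describes any ReLU network with independently perturbed biases. It also describes noisy top-$k$ routing, where $z_r$ is the score of expert $r$ minus the $k$-th largest noisy score among the other experts.

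**Lemma 4.5.** *Suppose there are at most $m$ units, and $\Lambda\ge\sigma$. Suppose that with probability at least $1-1/m$ over $x$ and the seed, every $z_r$ is $\Lambda$-Lipschitz on the unit ball around $x$. Then $K_\delta\le C(K+1)$ for $\delta=\sigma/(\Lambda\sqrt{\log(em)})$.*

For such models, (2) gives

$$\beta(K+1)\ge\frac{cN}{1+\epsilon^2(\Lambda/\sigma)^{2\ell}\log^\ell(em)}.$$

At polynomial size, a polynomial speedup thus requires gates whose slope is polynomially larger than the noise they tolerate. Lemmas 4.3 and 4.5 are proved in Appendix C.

## 5 Upper Bound Analysis

In this section $\mathcal D=\gamma$.

**Theorem 5.1 (Formal version of Theorem 1.1, Part 3).** *Let $q$ be large, and let $m=\lambda q^{\ell-1}$ with $C_0\le\lambda\le\exp(q^{1/4})$, where $C_0=C_0(\ell)$. Suppose*

$$\max\{q^{-1/5},\log^{-\ell/2}\lambda\}\le\epsilon\le0.1.$$

*There are numbers $b,\alpha$, independent of $T$, with the following property. With probability at least $0.99$ over $T$, some network*

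$$f(x)=\alpha\sum_{r=1}^ma_r\phi_b(\langle w_r,x\rangle),\qquad a_r\in\{\pm1\},\quad w_r\in\{\pm d^{-1/2}\}^d,$$

*is $\epsilon$-accurate and has $K\le Cq^{\ell-1}/(\epsilon^2\log^\ell\lambda)$.*

The proof is in Appendix D. Here $\beta=d+1$ and $M=\Theta(\lambda N)$, so Corollary 4.4 is tight in $N$, $M$ and $\epsilon$ throughout this range. Lemma 4.3 with $L=\delta^{-2}=2\log\lambda$ gives $\beta K_\delta=O(\delta^{2\ell}N/\epsilon^2)$, so (2) is tight as well.

**Dense simulation at any depth.** The remaining results allow arbitrary real weights. They are proved in Appendix E.

**Theorem 5.2 (Formal version of Theorem 1.2).** *Let $f$ be a feedforward ReLU network with $m$ hidden neurons. Let $\ell\ge1$, $\delta\in(0,1]$ and $\epsilon\in(0,1/4]$. There is a ReLU network $h$ of no greater depth with at most*

$$C\,\epsilon^{-2}K_\delta\Big(\delta^{-2}\log\frac m{\delta\epsilon}\Big)^\ell$$

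*hidden neurons, and a set $G$ with $\gamma(G)\ge1-\epsilon$, such that every $g\in L^2(\gamma)$ satisfies*

$$\|(h-g)\mathbf 1_G\|_\gamma\le\|f-g\|_\gamma+\epsilon\|f\|_\gamma+2\|g-\Pi_{\le\ell}\,g\|_\gamma.$$

If $g$ is $1$-Lipschitz, the last term is at most $2/\sqrt{\ell+1}$.

**Two layers and arbitrary activations.** For two layers, the tree sketch gives the sharp power of the logarithm.

**Theorem 5.3.** *Let $f=\sum_{r=1}^m\psi_r(\langle w_r,x\rangle)$, where each $w_r$ is a unit vector and each summand is square integrable and supported in a halfspace $\Omega_r$. For every $L\ge1$ and $\epsilon\in(0,1]$, there are $I\subseteq[m]$ and univariate polynomials $p_r$ of degree at most $\ell$ such that*

$$|I|\le C\epsilon^{-2}L^\ell(K+me^{-L}),\qquad\Big\|\sum_{r\in I}p_r(\langle w_r,x\rangle)-\Pi_{\le\ell}f\Big\|_\gamma\le\epsilon\|f\|_\gamma.$$

**Corollary 5.4.** *With probability $1-o(1)$ over $T$ as $q\to\infty$, every $0.05$-accurate network of this form has $K\ge cq^{\ell-1}/\log^\ell(e+m/q^{\ell-1})$.*

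At constant accuracy, neither unlimited precision nor a different activation can therefore improve on Theorem 5.1.

## 6 Conclusion

For a generic degree-$\ell$ target with $N$ coefficients and Gaussian inputs, the best threshold-search model of $M$ bits reads $\Theta(N/\log^\ell(M/N))$ bits per input, over the range of Theorem 5.1. The shifted ReLU architecture is already optimal, and no computation placed after the search improves it by more than a constant. The lower bound holds for every smoothed input distribution.

For unrestricted routing, our bound concerns $K_\delta$ rather than $K$. It says that a much faster model must have very fragile routing. It does not exclude such a model, for instance one based on hashing. A comparable bound on $K$ for all models of polynomial size would be a cell-probe lower bound polynomially larger than the query length. No such bound is known for an explicit problem, and related bounds would imply new results on matrix rigidity [DGW19].

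Two more accessible questions remain. One is noiseless top-$k$ routing with worst-case keys and an arbitrary decoder. The other is the sharp bound for inputs exactly on the sphere or the Boolean cube.

## Appendix

**Roadmap.** Appendix A lists tools. Appendix B constructs the tree sketch, and Appendix C bounds $K_\delta$ for specific gates. Appendix D gives the matching network. Appendix E proves the dense simulations.

## A Preliminary

**Lemma A.1 (Gaussian concentration and Poincaré inequality).** *If $F$ is $a$-Lipschitz and $z\sim\gamma$, then $\Pr[F(z)\le\mathbb EF-u]\le e^{-u^2/(2a^2)}$ for $u\ge0$, and $\operatorname{Var}F(z)\le a^2$.*

By Jensen's inequality, such a function also satisfies

$$\mathbb E\exp(-F^2/\delta^2)\ge\exp\big(-((\mathbb EF)^2+a^2)/\delta^2\big).\tag{4}$$

**Lemma A.2 (Spherical caps [Bal97]).** *If $u$ is a uniform unit vector in $\mathbb R^N$ and $0\le s<1$, then $\Pr[u_1\ge s]\le e^{-Ns^2/2}$.*

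**Lemma A.3 (Sign patterns [War68, Alo95]).** *Any $N$ real polynomials of degree at most $\ell$ in $n\le N$ variables take at most $(8e\ell N/n)^n$ sign patterns in $\{-,0,+\}^N$.*

**Lemma A.4 (Tail shift).** *There is an absolute constant $C$ such that, for $Z\sim\mathcal N(0,1)$, $b\in\mathbb R$ and $L\ge1$,*

$$\mathbb E\exp\big(-L(b-Z)_+^2\big)\le C\,\overline\Phi(b)+e^{-L}.$$

*Proof.* For every $u\ge0$,

$$\overline\Phi(b-u)\le e^{(1+\sqrt{2L})u+u^2/2}\,\overline\Phi(b)+e^{-L}.$$

If $b-u\ge\sqrt{2L}$, the second term suffices. Otherwise, integrate the standard bound $\varphi(s)/\overline\Phi(s)\le1+s_+$ over $[b-u,b]$.

Let $R\ge0$ be independent of $Z$, with $\Pr[R\ge u]=e^{-u^2}$. The expectation in the lemma equals $\mathbb E\,\overline\Phi(b-R/\sqrt L)$. So we can take $C=\mathbb E\,e^{(1+\sqrt2)R+R^2/2}<\infty$. ∎

## B The tree sketch

This section proves Lemma 4.2.

### B.1 Construction

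Let $B=2^{\ell+1}$ and $t_i=2^{-i}t$. Attach independent vectors $z_v\sim\gamma$ to the vertices of the infinite $B$-ary tree. Write $|v|$ for the depth of $v$, and $v^-$ for its parent. Draw $x_0$ and set

$$y_{\mathrm{root}}=x_0+\sqrt{1-t}\,z_{\mathrm{root}},\qquad y_v=y_{v^-}+\sqrt{t_{|v|}}\,z_v.$$

For every $v$ and an independent $z\sim\gamma$, the point $y_v+\sqrt{t_{|v|}}\,z$ has law $\mathcal D$. Define

$$D_v=D(F;y_v,t_{|v|}),\qquad Y^{(i)}(F)=B^{-i}\sum_{|v|=i}D_v,\qquad Y(F)=\lim_{i\to\infty}Y^{(i)}(F).$$

For a nonempty set $\Omega$, put

$$\mu_v=\mathbb E_z\operatorname{dist}\big(y_v+\sqrt{t_{|v|}}\,z,\ \Omega\big).$$

The tree *reaches* $\Omega$ if $\inf_v\mu_v=0$. The empty set is never reached.

### B.2 Accuracy (Parts 1 and 2)

By Fact 2.1, $\mathbb E\|D_v\|^2\le t_{|v|}^{-\ell}\|F\|_{\mathcal D}^2$ and $\mathbb ED_{\mathrm{root}}=\overline D(F)$.

Condition on all vertices of depth less than $i$. Since $t_{i-1}-t_i=t_i$, the variables $D_v$ at depth $i$ are independent with means $D_{v^-}$. Thus $Y^{(i)}(F)$ is a martingale, and

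$$\mathbb E\|Y^{(i)}(F)-Y^{(i-1)}(F)\|^2\le B^{-i}t_i^{-\ell}\|F\|_{\mathcal D}^2=2^{-i}t^{-\ell}\|F\|_{\mathcal D}^2.$$

The root has variance at most $t^{-\ell}\|F\|_{\mathcal D}^2$. So the limit exists almost surely and in $L^2$, and summing the variances proves Part 1.

If $F$ is a polynomial of degree at most $\ell$, then $\nabla^\ell F$ is constant. Component $\ell$ of every $D_v$ is then $\nabla^\ell F/\sqrt{\ell!}$. This proves Part 2.

### B.3 Reaching probability (Part 3)

Condition on the root, and write $\mu=\mu_{\mathrm{root}}$. Given its parent, a vertex $v$ of depth $i$ has an increment $\mu_v-\mu_{v^-}$ with mean zero that is $\sqrt{t_i}$-Lipschitz in $z_v$.

Let $a_i=\sqrt{2i\log(2B)}$ and $u\ge0$. By Lemma A.1, the probability that some increment is below $-\sqrt{t_i}(a_i+u)$ is at most

$$\sum_{i\ge1}B^ie^{-(a_i+u)^2/2}\le e^{-u^2/2}\sum_{i\ge1}2^{-i}=e^{-u^2/2}.$$

We have $\sum_{i\ge1}2^{-i/2}<2.5$ and $\sum_{i\ge1}\sqrt i\,2^{-i/2}<4.5$. Outside the event above, every vertex therefore satisfies

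$$\mu_v\ge\mu-\sqrt t\,(2.5u+10\sqrt\ell)=\mu-2.5u\sqrt t-\delta/2.$$

If $\mu>\delta$, take $u=\mu/(5\sqrt t)$. The right side is positive, so the tree reaches $\Omega$ with probability at most $e^{-\mu^2/(50t)}\le e^{-\mu^2/\delta^2}$. If $\mu\le\delta$, use the trivial bound $1$. In both cases the probability is at most $e^{1-\mu^2/\delta^2}$.

By (4), this is at most

$$e^{1+t/\delta^2}\,\mathbb E_z\exp\big(-\operatorname{dist}(y_{\mathrm{root}}+\sqrt tz,\Omega)^2/\delta^2\big).$$

The prefactor is less than $3$. Averaging over the root proves Part 3.

### B.4 Locality (Part 4)

First let $F$ be bounded. If $\Omega$ is not reached, then $\eta=\inf_v\mu_v>0$. By Lemma A.1, every vertex of depth $i$ has

$$\Pr_z[y_v+\sqrt{t_i}z\in\Omega]\le e^{-\eta^2/(2t_i)}.$$

Fact 2.1 now gives

$$\|Y^{(i)}(F)\|\le t_i^{-\ell/2}\,\|F\|_\infty\,e^{-\eta^2/(4t_i)}\longrightarrow0.$$

For general $F$, apply this to $F_n=F\mathbf 1_{|F|\le n}$. By Part 1, $Y(F_n)\to Y(F)$ in $L^2$. Hence $Y(F)$ also vanishes almost surely on the same event. ∎

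## C Counting nearly active units

### C.1 Proof of Lemma 4.3

If $\Omega_r$ is empty or all of $\mathbb R^d$, it contributes equally to $K$ and $K_\delta$. Otherwise, let $z$ and $w$ be as in the definition of a monotone region.

Condition on $x_0$ and on the component of $\xi$ orthogonal to $w$. Then $z(x)$ is a continuous function of $Z=\langle w,\xi\rangle$ that increases at rate at least $1$. Let $b$ be its zero. The conditional activation probability is $\overline\Phi(b)$.

For $Z\le b$ we have $z(x)\le-(b-Z)$. Hence $\operatorname{dist}(x,\Omega_r)\ge(b-Z)_+/\Lambda$. Apply Lemma A.4, remove the conditioning, and sum over $r$. ∎

### C.2 Proof of Lemma 4.5

Put $L=\log(em)$ and $b_r=-z_r(x)/\sigma$. On the Lipschitz event,

$$\operatorname{dist}(x,\Omega_r)\ge\min\{1,\ \sigma(b_r-\zeta_r)_+/\Lambda\}.$$

Since $\delta^{-2}=L\Lambda^2/\sigma^2\ge L$, on that event

$$\exp(-\operatorname{dist}(x,\Omega_r)^2/\delta^2)\le e^{-L}+\exp(-L(b_r-\zeta_r)_+^2).$$

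The variable $\zeta_r$ is independent of $b_r$. By Lemma A.4, the expectation of the right side is at most $C\Pr[x\in\Omega_r]+2e^{-L}$. The complement of the Lipschitz event contributes at most $1/m$ per unit. Summing gives $K_\delta\le CK+2$. ∎

## D The matching network

This section proves Theorem 5.1. Function norms are Gaussian $L^2$ norms.

### D.1 Choice of the threshold

Write $\phi_b=\sum_jc_jh_j$. Integrating by parts twice gives $c_j=\varphi(b)\mathrm{He}_{j-2}(b)/\sqrt{j!}$ for $j\ge2$. For $b\ge b_0(\ell)\ge2$, we therefore have $c_\ell^2\ge c\,\varphi(b)^2b^{2\ell-4}$.

Mehler's formula states that

$$\sum_{n\ge0}\mathrm{He}_n(b)^2\frac{s^n}{n!}=(1-s^2)^{-1/2}e^{b^2s/(1+s)}.$$

Apply it with $s=b^{-2}$. Also use $\|\phi_b\|^2\le2\varphi(b)/b^3$ and $\varphi(b)\ge b\overline\Phi(b)$. We obtain

$$\sum_{j\ge2}c_j^2\,b^{-2(j-\ell)}\le Cc_\ell^2,\qquad\|\phi_b\|^2\le\frac{Cc_\ell^2}{\overline\Phi(b)\,b^{2\ell}}.\tag{5}$$

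Let $C_1$ be a large constant, fixed below, and choose $C_0$ large in terms of $C_1$. Then $\sqrt\lambda\le\epsilon^2\lambda\le\lambda$. So there is $b\ge b_0$ with

$$\overline\Phi(b)\,b^{2\ell}=\frac{C_1}{\epsilon^2\lambda},\tag{6}$$

and it satisfies $b^2=\Theta(\log\lambda)$. In particular, $b^4/q\le Cq^{-1/2}$. Any $m$ unit directions give

$$K=m\overline\Phi(b)=\frac{C_1q^{\ell-1}}{\epsilon^2b^{2\ell}},$$

as required. It remains to choose the directions.

### D.2 A random neuron

Draw $u_1,\dots,u_{\ell-1}$ independently and uniformly from $\{\pm q^{-1/2}\}^q$, and put

$$u_\ell=q^{-1/2}\operatorname{sign}\big(T(u_1,\dots,u_{\ell-1},\cdot)\big).$$

Draw independent uniform signs $s_1,\dots,s_\ell$, and set

$$w=\ell^{-1/2}(s_1u_1,\dots,s_\ell u_\ell),\qquad a=\prod_is_i,\qquad\psi(x)=a\,\phi_b(\langle w,x\rangle).$$

Let $\overline\psi=\mathbb E[\psi\mid T]$, $\theta=\sqrt{2/\pi}\,q^{1/2-\ell}$ and $\kappa=c_\ell\sqrt{\ell!}\,\ell^{-\ell/2}\theta$.

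**Lemma D.1.** *$\mathbb E\|\overline\psi-\kappa g_T\|^2\le Cc_\ell^2\,q^{1/2-\ell}$.*

*Proof.* Use primes for a second neuron, drawn independently with the same $T$. Put $\rho_i=\langle u_i,u_i'\rangle$, $\tau=\prod_{i<\ell}\rho_i$ and $\rho=\langle w,w'\rangle$. Then

$$\mathbb E\|\Pi_j\overline\psi\|^2=c_j^2\,\mathbb E[aa'\rho^j],\qquad\rho=\frac1\ell\sum_is_is_i'\rho_i.\tag{7}$$

Averaging over the signs keeps only the monomials $\prod_i\rho_i^{j_i}$ in which every $j_i$ is odd. So $\Pi_j\overline\psi=0$ unless $j\in\{\ell,\ell+2,\dots\}$.

Let $\mathcal U$ denote all $u_i,u_i'$ with $i<\ell$. Given $\mathcal U$, the coordinates of the two contractions of $T$ are independent pairs of standard normals with correlation $\tau$. Hence $\rho_\ell$ is an average of $q$ independent signs with mean $\chi=\frac2\pi\arcsin\tau$, where $|\chi|\le|\tau|\le|\rho_1|$. Hoeffding's inequality shows that each $\rho_i$, and also $\rho$, exceeds $s$ in absolute value with probability at most $Ce^{-cqs^2}$.

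*Degree $\ell$.* Only the leading term of $h_\ell$ survives the average over the signs. This gives

$$\Pi_\ell\overline\psi=c_\ell\sqrt{\ell!}\,\ell^{-\ell/2}g_W,\qquad W=\mathbb E[u_1\otimes\cdots\otimes u_\ell\mid T].$$

We compute

$$\mathbb E\|W\|^2=\mathbb E[\tau\chi]=\tfrac2\pi q^{1-\ell}+O(q^{2-2\ell}),\qquad\mathbb E\langle W,T\rangle=\sqrt{2q/\pi},\qquad\mathbb E\|T\|^2=q^\ell.$$

The leading terms cancel in $\mathbb E\|W-\theta T\|^2$, leaving $O(q^{2-2\ell})$. Since $\ell\ge2$, this degree contributes $O(c_\ell^2q^{-\ell})$.

*Degrees $\ell+2\le j<4\ell$.* For odd $n<4\ell$, expand $\rho_\ell^n$ over $n$-tuples of coordinates. A tuple in which exactly $o$ coordinates occur an odd number of times has conditional expectation $\chi^o$, and $o\ge1$. There are $O(q^{(n+o)/2})$ such tuples. Thus

$$\big|\mathbb E[\rho_\ell^n\mid\mathcal U]\big|\le C|\tau|\,(|\rho_1|+q^{-1/2})^{n-1}.$$

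By Hölder's inequality, each surviving monomial in (7) has expectation of absolute value at most

$$Cq^{-[(j-j_\ell)+(\ell-1)+(j_\ell-1)]/2}=Cq^{1-\ell-(j-\ell)/2}.$$

By (5), degree $j$ contributes at most $Cc_\ell^2q^{1-\ell}(b^4/q)^{(j-\ell)/2}\le Cc_\ell^2q^{1/2-\ell}$.

*Degrees $j\ge4\ell$.* Split according to whether $|\rho|\le b^{-2}$. By (5) and (6),

$$\sum_{j\ge4\ell}c_j^2\,\mathbb E|\rho|^j\le Cc_\ell^2\,\mathbb E(b^2|\rho|)^{4\ell}+\|\phi_b\|^2\Pr[|\rho|>b^{-2}]\le Cc_\ell^2\big(q^{-\ell}+\lambda e^{-c\sqrt q}\big).$$

This is $O(c_\ell^2q^{-\ell})$, because $\lambda\le\exp(q^{1/4})$. Adding the three ranges proves the lemma. ∎

### D.3 Proof of Theorem 5.1

Given $T$, draw $m$ independent copies $\psi_r$ of $\psi$, and let $f=(\kappa m)^{-1}\sum_r\psi_r$. Note that $\kappa^2N=\Theta(c_\ell^2q^{1-\ell})$. Lemma D.1, (5) and (6) give

$$\frac{\mathbb E\|f-g_T\|^2}N\le\frac{\mathbb E\|\overline\psi-\kappa g_T\|^2+\|\phi_b\|^2/m}{\kappa^2N}\le Cq^{-1/2}+\frac{C\epsilon^2}{C_1}.$$

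Since $\epsilon^2\ge q^{-2/5}$, this is at most $10^{-3}\epsilon^2$ for large $C_1$ and $q$. With probability at least $0.99$, both $\|f-g_T\|^2\le\epsilon^2N/2$ and $\|T\|^2\ge N/2$ hold. ∎

## E Dense simulation

### E.1 Proof of Theorem 5.2

**Extrapolation.** Let $\rho=c_0\delta/\sqrt{\log(m/(\delta\epsilon))}$ for a small constant $c_0=c_0(\ell)$. Put $\rho_i=i\rho/\ell$ for $0\le i\le\ell$. Lagrange extrapolation from these nodes to the point $1$ gives weights $\omega_i$ with

$$\sum_i\omega_i\rho_i^j=1\quad(0\le j\le\ell),\qquad A:=\sum_i|\omega_i|\le\sum_i\frac{(\ell/\rho)^\ell}{i!(\ell-i)!}\le(2e/\rho)^\ell.$$

Define

$$UF(x)=\sum_i\omega_i\,\mathbb E_{y\sim\gamma}F\big(\rho_ix+\sqrt{1-\rho_i^2}\,y\big).$$

This operator multiplies Hermite degree $j$ by $\sum_i\omega_i\rho_i^j$. For $j>\ell$, the multiplier has absolute value at most $(2e)^\ell\rho\le1$. So $U$ is a contraction that fixes polynomials of degree at most $\ell$, and

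$$\|Uf-g\|_\gamma\le\|f-g\|_\gamma+2\|g-\Pi_{\le\ell}\,g\|_\gamma.\tag{8}$$

**Sampling.** Draw $S=\lceil4A^2/\epsilon^2\rceil$ independent points $y_s\sim\gamma$, and let

$$\widetilde h(x)=\frac1S\sum_{s=1}^S\sum_i\omega_i\,f\big(\rho_ix+\sqrt{1-\rho_i^2}\,y_s\big).$$

This is a ReLU network made of $(\ell+1)S$ parallel copies of $f$. It satisfies

$$\mathbb E\|\widetilde h-Uf\|_\gamma^2\le A^2\|f\|_\gamma^2/S\le\epsilon^2\|f\|_\gamma^2/4.$$

**Deletion.** In copy $(s,i)$, keep neuron $r$ exactly when

$$\mathbb E_x\operatorname{dist}\big(\rho_ix+\sqrt{1-\rho_i^2}\,y_s,\ \Omega_r\big)\le\delta.$$

Let $h$ be the resulting network. The distance is $\rho$-Lipschitz in $x$, and $\rho\le\delta$. By (4), the expected number of neurons kept is at most $e^2(\ell+1)SK_\delta$.

Let $G$ be the set of inputs on which no deleted neuron is active in $\widetilde h$. Then $h=\widetilde h$ on $G$. By Lemma A.1,

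$$\mathbb E\,\gamma(G^c)\le(\ell+1)Sm\,(\delta\epsilon/m)^{1/(2c_0^2)}\le\epsilon/4.$$

The last step holds for small $c_0$, because $S\le Cc_0^{-2\ell}(m/(\delta\epsilon))^{3\ell+2}$ and $m/(\delta\epsilon)\ge4$.

By Markov's inequality, some outcome has sampling error, neuron count and $\gamma(G^c)$ each at most four times the bound on its mean. Together with (8), this proves the theorem. ∎

### E.2 Proof of Theorem 5.3

Take $\delta=1/\sqrt L$, and average $S=\lceil8t^{-\ell}/\epsilon^2\rceil$ independent tree sketches. Let $I$ be the set of reached neurons. By Lemma 4.2 and Markov's inequality, with probability at least $1/2$,

$$\|\overline Y(f)-\overline D(f)\|\le\epsilon\|f\|_\gamma\qquad\text{and}\qquad|I|\le12SK_\delta.$$

Lemma 4.3 turns the second inequality into the stated bound on $|I|$.

Neurons outside $I$ contribute zero to $\overline Y(f)$. For a function of $\langle w_r,x\rangle$, component $j$ of every local coefficient tuple is a multiple of $w_r^{\otimes j}$. The same holds in the limit. Hence component $j$ of $\overline Y(f)$ has the form $\sum_{r\in I}\alpha_{r,j}w_r^{\otimes j}$.

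Set $p_r=\sum_{j\le\ell}\alpha_{r,j}h_j$. Since $\overline D(f)$ lists the Hermite coefficients of $\Pi_{\le\ell}f$, the Hermite isometry completes the proof. ∎

### E.3 Proof of Corollary 5.4

We first show that $T$ is far from every tensor of rank at most $R=\lfloor c_1q^{\ell-1}\rfloor$, for a small constant $c_1$. The entries of such a tensor are degree-$\ell$ polynomials in $\ell qR$ variables. By Lemma A.3, they take at most $(8e/c_1)^{c_1\ell N}\le e^{N/100}$ sign patterns.

By Hoeffding's inequality, a fixed pattern agrees with the signs of $T$ in at least $0.6N$ positions with probability at most $e^{-N/50}$. So with probability $1-o(1)$, every pattern disagrees in at least $0.4N$ positions.

Also with probability $1-o(1)$, at most $0.2N$ entries of $T$ have absolute value at most $1/4$, and $\|T\|^2\le1.1N$. Every tensor $T'$ of rank at most $R$ then satisfies

$$\|T-T'\|^2\ge0.2N/16>0.01\|T\|^2.$$

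Now apply Theorem 5.3 with $\epsilon=0.04$ to a $0.05$-accurate network. The resulting polynomial is within $(0.05+0.04\cdot1.05)\|T\|<0.1\|T\|$ of $g_T$. Its coefficients on the orthonormal monomials $x^{(1)}_{i_1}\cdots x^{(\ell)}_{i_\ell}$ form a tensor of rank at most $|I|$. By Bessel's inequality, that tensor is within $0.1\|T\|$ of $T$, so $|I|>R$.

Therefore $CL^\ell(K+me^{-L})\ge q^{\ell-1}$ for every $L\ge1$. Take $L$ to be a large constant multiple of $\log(e+m/q^{\ell-1})$, and absorb the term $me^{-L}$ as in Corollary 4.4. ∎
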